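# Short Augmentations Reach Capacity on Locally Non-Bipartite Networks with Balanced Traffic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scheduler of Sanghavi, Bui and Srikant improves the current schedule by random augmentations of size at most $k$, and is guaranteed a fraction $k/(k+2)$ of the capacity region. This paper asks whether $k$ really has to grow as the load approaches capacity.

We show that it does not on networks with subexponential growth, short odd cycles near every node and no thin cuts, provided the traffic is balanced. Here balanced means that the rates come from a point of the closed capacity region by lowering every link rate by the same $\epsilon>0$. At that point each node must be saturated or have a fixed amount of spare time, and the link rates and small odd sets must keep a fixed margin.

Under these conditions one value of $k$ stabilizes the unmodified algorithm for every $\epsilon$ and every network size. For example, one absolute constant $k$ stabilizes uniform traffic at every load below 100% on all rectangular triangular grids. The long-run fraction of nodes with a large backlog is also small, uniformly in the network size.

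## 1. INTRODUCTION

This paper studies the link scheduling algorithms of [1] in the regime their guarantee does not cover, where $k$ is fixed and the load is close to capacity. We first motivate the question and then describe the answer.

Algorithm $k$ of [1] spends $4k+2$ round trips per slot looking for alternating paths and cycles that add at most $k$ links to the schedule. It applies those that increase the total queue length served. To be guaranteed a fraction $1-\epsilon$ of capacity, a designer must take $k$ of order $1/\epsilon$. Yet in the grid simulations of [1], the value $k=2$ already comes close to full throughput. Can a fixed $k$ be *exactly* sufficient on arbitrarily large networks, and what property of the network would make it so?

The loss in the analysis of [1] comes from cutting long alternating paths and cycles into short paths. Each cut gives up a link. Short alternating *cycles* give up nothing, and the algorithm can build them because of its termination step, in which a terminus checks whether it is adjacent to its seed. This suggests looking for networks on which short cycles can do nearly all the work.

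We find that short odd cycles, usually an obstacle in matching problems, provide what is needed. Suppose the network grows subexponentially, has no thin cuts, and has a short odd cycle near every node. Suppose also that the traffic is balanced and keeps the margins described in the abstract. Theorem 1 then gives a constant $k_0$, independent of both the network size and the distance to capacity, such that every algorithm $k\ge k_0$ is stable. The theorem applies to triangular grids. It also applies to the square grid once a sparse periodic set of diagonal links is added.

This conclusion cannot be obtained by approximating the maximum weight matching. On the same networks there are schedules that no short augmentation improves and that leave a fixed fraction of the nodes idle. We show that such schedules do not last while the queues are long. The queues around an idle node level out, idleness then moves from node to node, and idle nodes meet and pair up.

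Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the result with two examples. Section 5 reduces it to two propositions, which are proved in the appendices. Section 6 lists what remains open.

## 2. BACKGROUND AND EXISTING WORK

Tassiulas and Ephremides [2] showed that maximum weight scheduling achieves the capacity region. Tassiulas [3] showed that it is enough to sample an optimal schedule occasionally and keep the better of the old and new schedules. The analysis in [1] extends this to approximately optimal schedules, obtained by short augmentations as in the static algorithm of Pettie and Sanders [4]. Sarkar and Ray [5] trade complexity for throughput by partitioning the graph. The guarantees of [1] and [5] leave a gap to capacity for each fixed value of the parameter.

Other protocols reach capacity with constant overhead, for instance Q-CSMA [6]. They do so by randomly releasing links that still have packets. Our subject is the algorithm of [1], which only accepts improvements.

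It is known that a greedy rule can beat its approximation ratio. Dimakis and Walrand [7] and Joo, Lin and Shroff [8] study this for longest-queue-first scheduling. The closest result for augmentations is due to Jhunjhunwala and Maguluri [9]. They prove that a fresh random schedule improved by two-link flips is stable, and has the heavy-traffic behavior of maximum weight scheduling, in a switch with uniform traffic. There every two active links can be flipped, whereas our networks have unbounded diameter. Following Maguluri and Srikant [10], they use a weight inequality with an extra term measuring the distance of the queue vector from a subspace. Our Lemma 1 uses a term of the same kind.

On the combinatorial side, Kenyon and Rémila [11] and Hartarsky, Lichev and Toninelli [12] show that short alternating cycles connect the perfect matchings of suitable regions of the triangular lattice. We need a weighted statement, and we need it for matchings with idle nodes. Using subexponential growth to keep improvements local is a standard device, see for example [13]. Our count of long alternating paths is that of Hopcroft and Karp [14].

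We know of no earlier proof that a fixed $k$ is stable up to capacity on a family of networks of unbounded diameter with all inner nodes approaching saturation.

## 3. PRELIMINARIES

**Model.** The network is a connected graph $G=(V,E)$ with $n$ nodes. Write $d(u,v)$ for graph distance and $\mathrm{Ball}(v,j)$ for the set of nodes within distance $j$ of $v$. The arrival vectors $A_t$ are nonnegative, integer valued and i.i.d. in time, with mean $a$ and $E[A_t(e)^2]\le\sigma^2$. They may be correlated across links. The schedule $I_t$ is a matching computed from $(q_t,I_{t-1})$, and

$$q_{t+1}=q_t+A_{t+1}-I_t .$$

As in [1], links with empty queues are dropped from $I_t$. A node not covered by the schedule is *idle*.

For a vector $x$ on the links, let $(Bx)(v)=\sum_{e\ni v}x(e)$. The backlog of node $v$ is $Q_t(v)=(Bq_t)(v)$. For random variables $X_t(v)$, put

$$\langle X\rangle=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_{v\in V}E[X_t(v)] .$$

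We call the algorithm *stable* if, from every initial state, the chain $(q_t,I_t)$ almost surely enters a positive recurrent class.

The closure $\bar{\mathcal C}$ of the capacity region is the convex hull of the matchings. Let $E(U)$ be the set of links inside $U$. We use the following theorem of Edmonds [15].

> In a finite loopless multigraph, $x$ is a convex combination of matchings if and only if $x\ge0$, $Bx\le1$, and $x(E(U))\le(|U|-1)/2$ for every connected set $U$ of odd size at least 3.

**The algorithm.** An *augmentation* $\pi$ of $I$ is a component of $I\triangle I'$ for some matching $I'$. Let $\chi_\pi$ equal $+1$ on $\pi-I$, $-1$ on $\pi\cap I$, and $0$ elsewhere. The *size* of $\pi$ is $|\pi-I|$ and its *gain* is $q\cdot\chi_\pi$. Let $\Delta$ bound the degrees and let $0<p<1$. We use two properties of algorithm $k$, both immediate from its description in [1, Section 4].

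- **(P1)** In each slot, each node independently becomes a seed with probability $p$. A seed grows a random augmentation of size at most $k$, which stays within distance $2k+1$ of it. Those with positive gain are applied, and the weight of the schedule increases by at least the sum of their gains.
- **(P2)** Every augmentation $\pi$ of size between 1 and $k$ has a node $x$ with the following property. Given that $x$ is the only seed in $\mathrm{Ball}(x,4k+2)$, it builds $\pi$ with probability at least $k^{-1}\Delta^{-k}$. If $\pi$ is a path, $x$ can be either end.

## 4. THE RESULT

Let $s\in\bar{\mathcal C}$, and let $\zeta=1-Bs$ be the spare time of the nodes. Call $v$ *light* if $\zeta(v)>0$. For $v\in U\subseteq V$, put

$$\mathrm{out}_U(v)=\zeta(v)+\sum_{u\notin U}s(v,u),\qquad \mathrm{out}(U)=\sum_{v\in U}\mathrm{out}_U(v).$$

Since $\mathrm{out}(U)=|U|-2s(E(U))$, the odd-set constraints say that $\mathrm{out}(U)\ge1$.

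Fix an integer $r\ge1$, a number $0<\eta\le1$, and a nondecreasing integer function $F$ with $\log F(j)/j\to0$. We say that $(G,s)$ is **$(F,r,\eta)$-flexible** if the following hold.

- **(A1) Growth.** $|\mathrm{Ball}(v,j)|\le F(j)$ for all $v$ and $j$. We take $\Delta=F(1)$.
- **(A2) Odd cycles.** Every node lies on a closed walk of odd length at most $r$.
- **(A3) Margins.** Every link has $s(e)\ge\eta$. Every light node has $\zeta(v)\ge\eta$. Every odd set $U$ with $3\le|U|\le r$ has $\mathrm{out}(U)\ge1+\eta$.
- **(A4) No thin cuts.** Let $x\in V$, $j\ge1$ and $U\subseteq V$, and suppose that
 $$\sum_{v\in U\cap \mathrm{Ball}(x,rj)}\mathrm{out}_U(v)<2.$$
 Then either $\mathrm{Ball}(x,j)$ has at most $r$ nodes in $U$, or it has no light node and at most $r$ nodes outside $U$.

No margin is required in the node constraints. Every node may be saturated by $s$.

**Theorem 1.** *For all $F,r,\eta$ there is a $k_0$ with the following property. Let $(G,s)$ be $(F,r,\eta)$-flexible, let $k\ge k_0$, and let the arrival rate be*

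$$a=s-\epsilon\mathbf 1\ \ge 0\qquad\text{for some }\epsilon>0 .$$

*Then algorithm $k$ is stable. Moreover, for every $\delta>0$ there is an $L$, depending only on $F,r,\eta,k,p,\epsilon,\sigma,\delta$, such that from every initial state*

$$\langle\,1[Q>L]\,\rangle\le\delta. \tag{1}$$

The two examples below have a common form. Start with the square lattice $\mathbb Z^2$ and add some diagonals of its faces. Take a vector $s\ge\eta$ on this infinite graph, with all node sums equal to 1 and with total at least $1+\eta$ on the links leaving any finite odd set of three or more nodes. Let $G$ be the subgraph induced on a rectangle. Then $\zeta(v)$ is the total of $s$ over the links at $v$ that leave the rectangle. So $s\in\bar{\mathcal C}$ by Edmonds' theorem, (A3) holds, and (A1) holds with $F(j)=(2j+1)^2$.

Condition (A4) holds whenever $r\ge\max\{4,m^2\}$, where $m=\lceil2/\eta\rceil$. To see this, consider the square of lattice points with center $x$ and side $2j+3$. Its points in the rectangle lie in $\mathrm{Ball}(x,4j)$. Call a row or column of the square *mixed* if it has points both in and out of $U$. Each mixed line contributes at least $\eta$ to the sum in (A4), so fewer than $m$ lines are mixed.

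If the side is at most $m$, the ball has at most $r$ nodes. Otherwise unmixed rows and unmixed columns both exist. Since they cross, either all of them lie in $U$ or all avoid $U$. The points of the other kind lie on a mixed row and a mixed column, so there are at most $m^2$ of them. If $\mathrm{Ball}(x,j)$ has a light node, then some line of the square lies outside the rectangle, so the unmixed lines avoid $U$. This proves (A4).

**Example 1: The Triangular Grid**

Add the same diagonal to every face, and take any rectangle with at least two nodes on each side. Every node lies on a triangle, so (A2) holds. Let $s^\circ$ be any mixture of perfect matchings of the infinite lattice. For $0<\beta\le1$ and $0<\lambda<1$, let

$$a=\lambda\big((1-\beta)s^\circ+\tfrac\beta6\mathbf 1\big).$$

Every inner node has load $\lambda$. Take $\epsilon=(1-\lambda)/6$. Then $s=a+\epsilon\mathbf 1$ mixes $s^\circ$ with the uniform vector $\frac16\mathbf1$, and the uniform vector has weight at least $\beta$.

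A finite set with two or more nodes meets at least five lattice lines in the three directions, so at least ten links leave it. Hence we can take $\eta=\beta/6$. Theorem 1 gives a $k_0$, depending only on $\beta$, that works for all rectangles, all $s^\circ$ and all $\lambda<1$. For uniform traffic, $k_0$ is an absolute constant. ■

**Example 2: The Square Grid with Sparse Diagonals**

Fix $w\ge2$, and add both diagonals only to the faces whose lower left corner lies in $w\mathbb Z^2$. Let $s$ equal $1/16$ on the diagonals, $7/32$ on the sides of these faces, and $1/4$ elsewhere. At least six grid links leave any finite set of two or more nodes, so we can take $\eta=1/16$.

In a rectangle with more than $w$ nodes on each side, (A2) holds with $r$ depending only on $w$. So a $k_0$ depending only on $w$ stabilizes $s-\epsilon\mathbf1$ for every $0<\epsilon\le1/16$. ■

### Discussion

The schedules that the algorithm cannot improve are not nearly optimal in the sense Theorem 1 would need. Let $m=2k+3$, and take a triangular grid with columns $0,\dots,jm$, where $j$ is odd. Leave idle the nodes whose two coordinates are multiples of $m$, and pair all other nodes horizontally.

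If all queues are equal, an augmentation with positive gain must join two idle nodes. None of size at most $k$ does. In a large grid about $1/m^2$ of the nodes are idle. So for uniform traffic with $\lambda>1-1/m^2$, the function $\sum_e q(e)^2$ has positive drift in this state, however long the queues are. We therefore need a different Lyapunov function, and a separate argument that idle nodes do not persist.

## 5. ANALYSIS

The proof has a dynamic part and a static part, which we state as two propositions. For a queue vector $q$, a matching $I$ and a node $v$, define:

- $g(v)$, the largest gain of an augmentation of size at most $k$ containing $v$, or 0 if no such gain is positive;
- $\mathrm{top}(v)$, the longest queue on a link at $v$;
- $\mathrm{osc}(v)$, the difference between the longest and shortest queues on links incident with $v$ or with a neighbor of $v$.

Finally, let

$$\psi(v)=\begin{cases}0&\text{if $v$ is covered by $I$,}\\ \mathrm{top}(v)&\text{if $v$ is idle and light,}\\ \min\{\mathrm{top}(v),\mathrm{osc}(v)\}&\text{if $v$ is idle and not light.}\end{cases}$$

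When $\psi(v)$ is small at an idle node, either $v$ has little to send or the queues around it are nearly level. In the second case $v$ need not wait long before it can take over a neighbor. The first proposition says that this is enough for stability.

**Proposition 1.** *Let $G$ satisfy (A1), let $s\in\bar{\mathcal C}$, and let $a=s-\epsilon\mathbf1\ge0$ with $\epsilon>0$. Suppose there are constants $C_1,c_1>0$ and a symmetric matrix $R$ with eigenvalues in $[0,1]$ such that*

$$q\cdot R(a-I)\le C_1\sum_vg(v)-c_1\sum_v\psi(v) \tag{2}$$

*for all $q\ge0$ and all matchings $I$. Then algorithm $k$ is stable, and (1) holds with $L$ depending only on $F,k,p,\epsilon,\sigma,\delta,C_1,c_1$.*

The proof is in Appendix A. The left side of (2) is the main term in the drift of $\frac12q\cdot Rq$. We will take $R$ to be the identity minus a local averaging operator. Away from light nodes, this Lyapunov function measures how uneven the queues are rather than how long they are.

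The key to (2) is the next lemma. It compares $I$ with $s$, after $s$ has been lowered by one unit of node time around each isolated idle node. There is no multiplicative loss. Put

$$N=\lceil4(r\Delta+1)/\eta^2\rceil .$$

**Lemma 1.** *For all $F,r,\eta$, all integers $\rho\ge2$ and all $\alpha>0$ there are constants $k_1,C,c>0$ with the following property. Let $(G,s)$ be $(F,r,\eta)$-flexible with $n\ge N$, and let $k\ge k_1$. Let $I$ be a matching whose idle nodes are partitioned into*

1. *nodes within distance $\rho$ of a light node,*
2. *pairs of nodes at distance at most $2\rho$ from each other, and*
3. *a set $H$ of nodes at mutual distances greater than $2\rho$.*

*For each $b\in H$, let $\kappa_b\ge0$ be a vector on the links inside $\mathrm{Ball}(b,\rho)$. Suppose its entries sum to $1/2$, its nonzero entries lie in $[\alpha,1/N]$, and it is positive on every link incident with $b$ or a neighbor of $b$. Then for all $q\ge0$,*

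$$q\cdot\Big(s-\sum_{b\in H}\kappa_b-I\Big)\le C\sum_vg(v)-c\sum_{b\in H}\mathrm{osc}(b).$$

The averaging operator in $R$ is designed to produce exactly such vectors $\kappa_b$. This gives the second proposition.

**Proposition 2.** *For all $F,r,\eta$ there is a $k_0$ with the following property. If $(G,s)$ is $(F,r,\eta)$-flexible, $k\ge k_0$ and $a=s-\epsilon\mathbf 1$ with $\epsilon>0$, then (2) holds for some symmetric $R$ with eigenvalues in $[0,1]$. The constants $C_1,c_1$ depend only on $F,r,\eta,\epsilon$.*

Lemma 1 and Proposition 2 are proved in Appendix B. The two propositions together give Theorem 1.

## 6. CONCLUSION AND DISCUSSION

On flexible networks with balanced traffic, the trade-off between overhead and throughput ends at a finite $k$. That value is set by the local structure of the network and the margins in (A3). It depends neither on the network size nor on $\epsilon$.

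Three limitations remain. First, the proof gives a large $k_0$, which we have not tried to optimize. Second, it uses the equal slack $\epsilon$ on all links, and we do not know whether arbitrary slacks can be allowed. Third, it says nothing about bipartite networks. In particular, it does not settle whether the behavior simulated in [1] on the plain square grid persists at all sizes.

# APPENDIX

## A. PROPOSITION 1 AND RELATED LEMMAS

Here $C$ denotes constants depending only on $F,k,p,\epsilon,\sigma,C_1,c_1$. The quantities $g,\mathrm{top},\mathrm{osc},\psi$ at time $t$ refer to $(q_t,I_t)$. We first derive the proposition from Lemma 4 below, and then prove the lemmas.

**Proof of Proposition 1:**

Fix $L>0$. Let $\Phi$ be the convex function with $\Phi(0)=0$ and $\Phi'(x)=\min\{1,(x-L)_+/L\}$. Its derivative is $1/L$-Lipschitz. The mean arrival rate at a node is at most $1-\epsilon$, and a covered node loses one packet per slot. Hence

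$$E[\Phi(Q_{t+1}(v))-\Phi(Q_t(v))\mid q_t,I_t]\le\Phi'(Q_t(v))\big(-\epsilon+1[v\text{ idle}]\big)+C/L .$$

Sum over $v$ and $t$, and use $\Phi\ge0$. Since $Q(v)\le\Delta\,\mathrm{top}(v)$, we get

$$\epsilon\,\langle1[Q\ge2L]\rangle\le\langle1[\text{idle},\ \mathrm{top}>L/\Delta]\rangle+C/L .$$

By Lemma 4, the right side tends to 0 as $L\to\infty$, at a rate depending only on the listed parameters. This proves (1).

For a fixed network, (1) shows that the time-averaged laws of $(q_t,I_t)$ are tight. In a countable Markov chain these laws converge pointwise, and the mass of the limit is the probability of entering a positive recurrent class. That probability is therefore 1. ■

**Lemma 2.** $\langle g\rangle\le C$.

**Proof of Lemma 2:**

Let $g'_t(v)$ be the value of $g(v)$ for the pair $(q_{t+1},I_t)$, which is the input to the algorithm in slot $t+1$. If $g'_t(v)>0$, fix an augmentation attaining it. By (P2) and (A1), this augmentation is applied with probability at least $1/C$. An augmentation has at most $2k+2$ nodes, so (P1) gives

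$$E[q_{t+1}\cdot I_{t+1}-q_{t+1}\cdot I_t]\ge\frac1C\sum_vE[g'_t(v)] .$$

Also $q_{t+1}\cdot I_t\ge q_t\cdot I_t-n$, and $E[q_T\cdot I_T]\le q_0\cdot\mathbf1+nT$. Summing over $t<T$ gives $\langle g'\rangle\le C$.

Finally, $|g_t(v)-g'_t(v)|$ is at most the sum of $|q_{t+1}(e)-q_t(e)|$ over the links inside $\mathrm{Ball}(v,2k+1)$. This sum has mean at most $C$. ■

**Lemma 3.** $\langle\psi\rangle\le C$.

**Proof of Lemma 3:**

The function $\frac12q\cdot Rq$ is nonnegative. Its expected increase in slot $t$, given $(q_t,I_t)$, is at most

$$q_t\cdot R(a-I_t)+\tfrac12E\big[\|A_{t+1}-I_t\|_2^2\mid q_t,I_t\big]\le C_1\sum_vg_t(v)-c_1\sum_v\psi_t(v)+Cn .$$

Sum over $t$ and apply Lemma 2. ■

**Lemma 4.** *$\langle1[\text{idle},\ \mathrm{top}>L]\rangle\to0$ as $L\to\infty$, uniformly over all networks, arrival processes and initial states satisfying the hypotheses of Proposition 1 with the given parameters.*

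**Proof of Lemma 4:**

Write $s$ as a convex combination of matchings, and let $M$ be one that has positive weight. Then $M$ covers every node that is not light.

For an idle node $v$, the component of $I_t\triangle M$ containing $v$ is a path starting at $v$. Let $j_t(v)$ be the number of links of $M$ on it. If $j_t(v)=0$, then $v$ is light. These components are disjoint, and each contains at most two idle nodes. So at most $n/J$ idle nodes have $j_t(v)>J$.

Let $f_j(L)$ be the supremum, over all instances, of

$$\langle1[v\text{ idle},\ j_t(v)\le j,\ \mathrm{top}(v)>L]\rangle .$$

By the count above, it suffices to show that $f_j(L)\to0$ for each fixed $j$. We use induction on $j$. Lemma 3 gives $f_0(L)\le C/L$.

Let $j\ge1$. Fix an integer $h\ge1$ and let $L>2h+1$. Consider a node $v$ that is idle at time $t$ and satisfies

$$1\le j_t(v)\le j,\qquad \mathrm{top}(v)>L,\qquad\psi(v)\le h,\qquad g(v)\le h. \tag{3}$$

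Then $\mathrm{osc}(v)\le h$. Let $e=(v,u)$ be the link of $M$ at $v$. We have $q_t(e)>L-h>g(v)$, so $u$ is not idle. Let $e'=(u,v')\in I_t$. Then

$$q_t(e')>L-h,\qquad q_t(e')-q_t(e)\le h .$$

Consider the event that all of the following happen in slots $t+1,\dots,t+h+1$:

- no packet arrives at $e'$;
- in the last slot, $v$ is a seed and builds the augmentation $\{e,e'\}$;
- apart from this, there is no seed in $\mathrm{Ball}(v,2j+4k+2)$ in any of these slots.

In each slot, $e'$ receives no packet with probability at least $1-a(e')\ge\epsilon$. On the first and third conditions, $e'$ stays active and loses one packet per slot without emptying, while $v$ stays idle. So by (P1) and (P2), the event has conditional probability at least some $\delta_{h,j}>0$ that does not depend on $L$ or on the instance.

On this event, $\{e,e'\}$ has gain at least 1 in the last slot and is applied. At time $t+h+1$, node $v'$ is idle and $\mathrm{top}(v')>L-2h-1$. No other augmentation has touched the path of $v$. Some of its active links may have emptied and been dropped, but this only shortens it. Therefore $j_{t+h+1}(v')\le j-1$.

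A given $v'$ arises in this way from at most $F(2)$ nodes $v$. By Lemmas 2 and 3, the last two conditions in (3) fail with average frequency at most $C/h$. Hence

$$f_j(L)\le f_0(L)+\frac Ch+\frac{F(2)}{\delta_{h,j}}\,f_{j-1}(L-2h-1).$$

Let $L\to\infty$, and then let $h\to\infty$. ■

## B. PROPOSITION 2 AND RELATED LEMMAS

We build up to Lemma 1 in three steps. We first enlarge the network so that most idle nodes are covered. We then split the direction from the schedule to $s$ into feasible directions, each concentrated near one node. Finally we decompose these into augmentations and absorb the long ones.

Until the end of the proof of Lemma 1, we assume its hypotheses. The constants $C$ depend only on $F,r,\eta,\rho,\alpha$.

**The enlarged network.** Form a multigraph $G^+$ and a matching $I^+\supseteq I$ as follows.

- Join each pair of idle nodes by a new link, and put it in $I^+$.
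- For each $b\in H$, add a new node $b^*$ and a link $bb^*$, and put this link in $I^+$.
- For each $b\in H$ and each $v$ with $(B\kappa_b)(v)>0$, add a link $b^*v$ that is not in $I^+$. Call it a *spoke*. The spoke to $b$ is parallel to the link just added.

The original nodes and links are called *real*. For measuring distances, $b^*$ is located at $b$. Then $G^+$ has degrees at most $C$, and its links have length at most $2\rho$. The only nodes not covered by $I^+$ lie within distance $\rho$ of a light node.

Define $s^+$ to be $s-\sum_{b\in H}\kappa_b$ on real links, $(B\kappa_b)(v)$ on the spoke $b^*v$, and 0 on the new links of $I^+$. Extend $q$ and $\zeta$ by zero, and use $B$ also for $G^+$. Then

$$Bs^+=1-\zeta .$$

The vectors $\kappa_b$ have disjoint supports. So on real links,

$$s^+(e)\ge s(e)-1/N\ge(1-\eta/4)\,s(e). \tag{4}$$

On spokes, $\alpha\le s^+(e)\le\Delta/N$. Define $\mathrm{out}^+$ from $s^+$ in the same way that $\mathrm{out}$ was defined from $s$.

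**Lemma 5.** *Let $U$ be a connected odd set in $G^+$ with $|U|\ge3$. Suppose $I^+$ matches all nodes of $U$ except $x$ inside $U$. Put $j_0=2\rho(r+2)$ and*

$$W=\sum_{v\in U,\ d(x,v)\le rj_0}\mathrm{out}^+_U(v).$$

*Then either $W\ge1+\eta/2$, or $I^+$ matches $x$ to a node $w$ that is not light and has all its neighbors in $U$.*

**Proof of Lemma 5:**

Suppose that $W<1+\eta/2$. By (4), the sum in (A4) for $U\cap V$ and $j=j_0$ is less than $(1+\eta/2)/(1-\eta/4)\le2$. So one of two cases holds.

*Case 1.* $\mathrm{Ball}(x,j_0)$ has at most $r$ real nodes in $U$. Put $Z=U$.

*Case 2.* $\mathrm{Ball}(x,j_0)$ has no light node and at most $r$ real nodes outside $U$. Then all nodes within distance $j_0-\rho$ of $x$ are covered by $I^+$. In particular, $x$ is matched to some $w\notin U$. Let $Z$ be the component of $G^+-U$ containing $w$.

If $Z=\{w\}$ in Case 2, the second alternative of the lemma holds. So assume $|Z|\ge2$.

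In both cases $Z$ is connected and has a real node within distance $2\rho$ of $x$. New nodes are never adjacent to each other. Two real nodes that are adjacent in $G^+$, or adjacent to the same new node, are within distance $2\rho$. If $Z$ had more than $r$ real nodes, a search through $Z$ would therefore find $r+1$ of them within distance $2\rho(r+1)\le j_0$ of $x$. This contradicts the case assumption.

So $Z$ has at most $r$ real nodes, all within distance $2\rho r$ of $x$. All nodes of $Z$ are within distance $j_0-\rho$ of $x$, and all their neighbors are within distance $j_0$.

In Case 1, $|Z|$ is odd and $\mathrm{out}^+(Z)=W$. In Case 2, all nodes of $Z$ are covered, and $xw$ is the only link of $I^+$ leaving $U$. So $Z-\{w\}$ is perfectly matched inside $Z$, and $|Z|$ is again odd. Also $Z$ has no light node and every link leaving $Z$ ends in $U$, so $\mathrm{out}^+(Z)\le W$. In both cases $|Z|\ge3$.

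If all nodes of $Z$ are real, then (A3) and (4) give

$$\mathrm{out}^+(Z)\ge(1-\eta/4)(1+\eta)\ge1+\eta/2 .$$

Otherwise $Z$ contains some $b^*$. The spokes at $b^*$ carry total 1, and at most $r\Delta/N$ of this stays inside $Z$. The real part of $Z$ is nonempty and has at most $r<n$ nodes, so some real link also leaves $Z$. Hence

$$\mathrm{out}^+(Z)\ge1-\frac{r\Delta}N+\eta-\frac1N\ge1+\eta/2 .$$

Either way $W\ge1+\eta/2$, a contradiction. ■

**Localization.** For $0<\gamma\le1$ and $z\in V$, define on the nodes of $G^+$

$$\phi_z(v)=\frac{e^{-\gamma d(z,v)}}{\sum_{y\in V}e^{-\gamma d(y,v)}} .$$

On a link, let $\phi_z$ be the average of its values at the two ends. Then

$$\sum_z\phi_z=1,\qquad\phi_z(v)\le e^{-\gamma d(z,v)},\qquad\phi_z(u)\le e^{2\gamma d(u,v)}\phi_z(v). \tag{5}$$

Let $\mathcal U$ be the space of vectors $u$ on the links of $G^+$ such that $(Bu)(v)=0$ at every node that is covered by $I^+$ and is not light.

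**Lemma 6.** *There are $\theta,\gamma>0$, depending only on $F,r,\eta,\rho,\alpha$, with the following property. Let $u\in\mathcal U$ with $\|u\|_\infty\le1$, and put $D=s^+-I^++\theta u$. Then $D=\sum_{z\in V}D_z$, where*

1. *$BD_z=\phi_z\,BD$ and $|D_z(e)|\le C\phi_z(e)$;*
2. *each $D_z$ is a nonnegative combination of vectors $\chi_\pi$, with $\pi$ an augmentation of $I^+$ in $G^+$.*

**Proof of Lemma 6:**

We first construct a local right inverse $B^-$ of $B$. This is the only place where (A2) is used. For a real node $v$, let $e_1,\dots,e_m$ be an odd closed walk from $v$ with $m\le r$, and put

$$B^-1_v=\tfrac12\sum_{i=1}^m(-1)^{i-1}1_{e_i}.$$

For a new node, put $B^-1_{b^*}=1_{bb^*}-B^-1_b$. Then $BB^-$ is the identity. Each column of $B^-$ has entries at most $C$ in absolute value and is supported within distance $r$ of its node.

Take $\theta\le1$. With products of vectors taken entrywise, define

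$$D_z=\phi_zD+B^-\big(\phi_z\,BD-B(\phi_zD)\big).$$

Clearly $\sum_zD_z=D$ and $BD_z=\phi_zBD$. The vector in parentheses has entry $\sum_{e\ni v}(\phi_z(v)-\phi_z(e))D(e)$ at $v$. So (5) gives

$$|D_z(e)-\phi_z(e)D(e)|\le C\gamma\,\phi_z(e). \tag{6}$$

This proves part 1.

For part 2, we check that moving from $I^+$ in direction $D_z$ respects each of Edmonds' constraints that is tight at $I^+$. At each step we take $\theta$ and $\gamma$ small enough.

*Links.* If $e\notin I^+$, then $D(e)\ge\min\{\alpha,3\eta/4\}-\theta$. So $D_z(e)\ge0$ by (6).

*Nodes.* If $v$ is covered, then $(BD)(v)=-\zeta(v)+\theta(Bu)(v)$. This is 0 if $v$ is not light, and at most $-\eta+C\theta\le0$ if $v$ is light. So $(BD_z)(v)\le0$.

*Odd sets.* A connected odd set $U$ is tight exactly when $I^+$ matches all but one node $x$ of $U$ inside $U$. We must show that $D_z(E(U))\le0$. For $v\in U$, let $\tau_z(v)$ be the sum of $D_z$ over the links of $E(U)$ at $v$, so that

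$$2D_z(E(U))=\sum_{v\in U}\tau_z(v).$$

If $v\ne x$, then $v$ is covered and no link of $I^+$ leaves $U$ at $v$. The link and node constraints then give $\tau_z(v)\le0$. Now apply Lemma 5.

Suppose first that $W\ge1+\eta/2$. The sum of $s^+-I^+$ over the links of $E(U)$ at $v$ equals $1[v=x]-\mathrm{out}^+_U(v)$. Discard the nonpositive terms $\tau_z(v)$ with $d(x,v)>rj_0$. At most $C$ terms remain, so (5) and (6) give

$$2D_z(E(U))\le\phi_z(x)\,(1-W+C\theta+C\gamma)\le0 .$$

Suppose instead that $x$ is matched to $w$ as in Lemma 5. All nodes of $U$ are covered. The links leaving $U$ include all links at $w$, and the other links leaving $U$ are not in $I^+$. Hence

$$2D_z(E(U))=\sum_{v\in U}(BD_z)(v)-\sum_{e\text{ leaving }U}D_z(e)\le-(BD_z)(w)=0 .$$

The last equality holds because $w$ is covered and is not light.

By Edmonds' theorem, $I^++\xi D_z$ is a convex combination of matchings $M$ for some $\xi>0$. Each $M-I^+$ is the sum of the vectors $\chi_\pi$ over the components $\pi$ of $M\triangle I^+$. This proves part 2. ■

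**Proof of Lemma 1:**

Let

$$\|q\|_*=\max\{q\cdot u:\ u\in\mathcal U,\ \|u\|_\infty\le1\}.$$

Apply Lemma 6 with a maximizing $u$, and write $D_z=\sum_\pi w_{z,\pi}\chi_\pi$ with $w_{z,\pi}\ge0$. The sign of $\chi_\pi(e)$ depends only on whether $e\in I^+$, so there is no cancellation:

$$\sum_{\pi\ni e}w_{z,\pi}=|D_z(e)|\le C\phi_z(e). \tag{7}$$

Let $j_1$ be a radius to be chosen. Call the term $(z,\pi)$ *short* if all nodes of $\pi$ are within distance $j_1$ of $z$, and *long* otherwise. Let $u'$ be the sum of $w_{z,\pi}\chi_\pi$ over all long terms.

*The long terms.* We claim that $u'\in\mathcal U$. Let $v$ be covered and not light, so that $(BD_z)(v)=0$. Every augmentation has $(B\chi_\pi)(v)\le0$. Therefore $(B\chi_\pi)(v)=0$ whenever $w_{z,\pi}>0$, and the claim follows.

A long term contains a link with an end farther than $j_1$ from $z$. By (5), (7) and (A1), the long terms of $D_z$ have total weight at most

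$$\mu=C\sum_{j>j_1}F(j)e^{-\gamma j}.$$

Using (7) again,

$$|u'(e)|\le\sum_z\min\{C\phi_z(e),\mu\}\le\sum_z\sqrt{C\phi_z(e)\,\mu}\le C\sqrt\mu\,\sum_{j\ge0}F(j)e^{-\gamma j/2}.$$

Since $F$ is subexponential, the last series converges and $\mu\to0$ as $j_1\to\infty$. Fix $j_1$ so that $\|u'\|_\infty\le\theta/2$. Then

$$q\cdot u'\le\tfrac\theta2\|q\|_* .$$

*The short terms.* Put $k_1=F(j_1)$. Deleting the new links from a short $\pi$ leaves node-disjoint augmentations of $I$ in $G$, each of size at most $k_1$. As $q$ vanishes on the new links,

$$q\cdot\chi_\pi\le\sum_{v\in\pi\cap V}g(v).$$

By (7) and $\sum_z\phi_z=1$, the terms containing a given node have total weight at most $C$. So the short terms contribute at most $C\sum_vg(v)$ to $q\cdot D$.

Since $q\cdot D=q\cdot(s^+-I^+)+\theta\|q\|_*$, the two bounds give

$$q\cdot(s^+-I^+)\le C\sum_vg(v)-\tfrac\theta2\|q\|_* . \tag{8}$$

The left side of (8) is the left side in Lemma 1. It remains to bound $\|q\|_*$ from below.

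For $b\in H$, choose links $e,e'$ that are incident with $b$ or its neighbors and satisfy $q(e')-q(e)=\mathrm{osc}(b)$. All their ends have spokes to $b^*$. Using these spokes, put

$$u_b=1_{e'}-1_e+\sum_{v\in e}1_{b^*v}-\sum_{v\in e'}1_{b^*v}.$$

Then $Bu_b=0$, $\|u_b\|_\infty\le1$ and $q\cdot u_b=\mathrm{osc}(b)$. The vectors $u_b$ have disjoint supports, so $\|q\|_*\ge\sum_{b\in H}\mathrm{osc}(b)$. Together with (8), this proves the lemma. ■

We can now construct the matrix $R$.

**Proof of Proposition 2:**

*Small networks.* Suppose $n<N$ and $k\ge N$, and let $R$ be the identity. Every augmentation has size at most $k$. Since $s$ is a convex combination of matchings, $q\cdot(s-I)\le\sum_vg(v)$. Also $q\cdot\mathbf1\ge\frac12\sum_v\mathrm{top}(v)$. So (2) holds with $C_1=1$ and $c_1=\epsilon/2$.

*Blocks.* Now let $n\ge N$, and put $\nu=(\Delta+1)N$. Partition $V$ into connected *blocks* with sizes between $N$ and $\nu$. To do so, root a spanning tree and repeatedly remove a minimal rooted subtree with at least $N$ nodes. Such a subtree has at most $\Delta N$ nodes. Add any final remainder to the last block removed.

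Call a block *good* if it has no light node. Call a node *interior* if its block and all adjacent blocks are good. For a block $X$, let $\beta_X(e)=|e\cap X|$ and $\mathrm{vol}(X)=\beta_X\cdot\mathbf1$. Then $N\le\mathrm{vol}(X)\le\Delta\nu$. Define

$$S_0=\sum_{X\text{ good}}\frac{\beta_X\beta_X^{\mathsf T}}{2\,\mathrm{vol}(X)},\qquad S=S_0^2,\qquad R=\mathrm{Id}-S .$$

The matrix $S_0$ is symmetric and nonnegative. Its row sum at $e$ is half the number of ends of $e$ in good blocks, which is at most 1. So the eigenvalues of $R$ lie in $[0,1]$.

*The vectors $\kappa_v$.* For $v$ in a good block $X$, put $\kappa_v=S_0\beta_X/(2\,\mathrm{vol}(X))$. For all other $v$, put $\kappa_v=0$. Let $m(v)=\kappa_v\cdot\mathbf1$.

If $X$ is good, then $\beta_X\cdot(s-I)$ is the number of idle nodes in $X$. This and the symmetry of $S_0$ give

$$S(s-I)=\sum_{v\text{ idle}}\kappa_v,\qquad (S\mathbf1)(e)=\sum_{v\in e}m(v).$$

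Substituting $a=s-\epsilon\mathbf1$, we obtain

$$q\cdot R(a-I)=q\cdot\Big(s-I-\sum_{v\text{ idle}}\kappa_v\Big)-\epsilon\sum_v\Big(\frac12-m(v)\Big)Q(v), \tag{9}$$

where $Q=Bq$.

For $v$ in a good block $X$ we have $m(v)=\beta_X\cdot S_0\mathbf1/(2\,\mathrm{vol}(X))$. The formula for the row sums of $S_0$ therefore shows that

$$m(v)=\frac12\ \text{ if $v$ is interior},\qquad m(v)\le\frac12-\frac1{4\Delta\nu}\ \text{ otherwise}. \tag{10}$$

Put $\rho=2\nu$ and $\alpha=(2\Delta\nu)^{-2}$. A node that is not interior lies within distance $\rho$ of a light node.

If $v$ is interior and lies in block $X$, then $\kappa_v(e)>0$ exactly when $e$ touches $X$ or a block adjacent to $X$. These links lie inside $\mathrm{Ball}(v,\rho)$ and include all links incident with $v$ or its neighbors. The nonzero entries of $\kappa_v$ are at least $\alpha$. They are at most $\max_e\beta_X(e)/(2\,\mathrm{vol}(X))\le1/N$, because the row sums of $S_0$ are at most 1. So $\kappa_v$ meets all the requirements of Lemma 1.

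*Conclusion.* Let $k_0=\max\{N,k_1\}$, with $k_1$ given by Lemma 1 for these $\rho$ and $\alpha$. It depends only on $F,r,\eta$.

Given $I$, pair up interior idle nodes at distance at most $2\rho$ until no further pair can be formed. Let $H$ be the set of interior idle nodes that remain. We use three bounds in (9).

- By Lemma 1, $q\cdot(s-I-\sum_{b\in H}\kappa_b)\le C\sum_vg(v)-c\sum_{b\in H}\mathrm{osc}(b)$.
- Each paired node $v$ contributes a further $-q\cdot\kappa_v\le-\alpha\,\mathrm{top}(v)$.
- By (10), each idle node that is not interior contributes at most $-\epsilon\,\mathrm{top}(v)/(4\Delta\nu)$ through the last sum.

All remaining terms are nonpositive. No node of $H$ is light, so $\psi\le\mathrm{osc}$ on $H$. Also $\psi\le\mathrm{top}$ everywhere. This gives (2) with $C_1=C$ and $c_1=\min\{c,\alpha,\epsilon/(4\Delta\nu)\}$. ■

## C. REFERENCES

[1] S. Sanghavi, L. Bui and R. Srikant. Distributed link scheduling with constant overhead. arXiv:cs/0611064, 2006. Journal version in *IEEE/ACM Trans. Networking* 17, 2009.

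[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control* 37, 1992.

[3] L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. *IEEE INFOCOM*, 1998.

[4] S. Pettie and P. Sanders. A simpler linear time $2/3-\epsilon$ approximation for maximum weight matching. *Information Processing Letters* 91, 2004.

[5] S. Sarkar and S. Ray. Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning. *IEEE Trans. Automatic Control* 53, 2008.

[6] J. Ni, B. Tan and R. Srikant. Q-CSMA: Queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. arXiv:0901.2333.

[7] A. Dimakis and J. Walrand. Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits. *Advances in Applied Probability* 38, 2006.

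[8] C. Joo, X. Lin and N. B. Shroff. Understanding the capacity region of the greedy maximal scheduling algorithm in multi-hop wireless networks. *IEEE/ACM Trans. Networking* 17, 2009.

[9] P. R. Jhunjhunwala and S. T. Maguluri. Low-complexity switch scheduling algorithms: delay optimality in heavy traffic. arXiv:2004.12271.

[10] S. T. Maguluri and R. Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. *Stochastic Systems* 6, 2016.

[11] C. Kenyon and E. Rémila. Perfect matchings in the triangular lattice. *Discrete Mathematics* 152, 1996.

[12] I. Hartarsky, L. Lichev and F. Toninelli. Local dimer dynamics in higher dimensions. arXiv:2304.10930.

[13] A. Bernshteyn, M. Bowen and F. Weilacher. Measurable matchings in unbalanced graphs. arXiv:2606.11558.

[14] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Computing* 2, 1973.

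[15] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Research of the National Bureau of Standards* 69B, 1965.
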